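# Hidden Envy Over Graphs with Few Values or a Small Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents sit on a graph and compare themselves only with their neighbors, envy can be removed by hiding some of the allocated goods. Payan, Sengupta and Viswanathan showed that, for additive valuations on a connected $n$-vertex graph $G$, the worst-case number of hidden goods is the vertex cover number of $G$. We ask what happens to this answer when agents do not make arbitrarily fine distinctions. We study two versions of the question. In the first, each agent uses at most $d$ distinct positive values. In the second, the additive valuations are arbitrary, and each agent tolerates envy of up to $\varepsilon$ times the value of its best good. For fixed $d$ or fixed $\varepsilon\in(0,1)$, we determine the worst-case number of hidden goods on every connected graph up to a factor polylogarithmic in $n$, allowing an agent to hide several goods. The answer is a vertex-isoperimetric parameter, which can be exponentially smaller than the vertex cover number. For fixed $d$, the worst case drops from $\Theta(n)$ to $\Theta(\log n)$ over trees, and to $\Theta(\sqrt n)$ over planar graphs.

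## 1 Introduction

Indivisible goods cannot always be divided without envy, and much of the literature on fair allocation measures how close to envy-freeness one can get.

The best known relaxation is *envy-freeness up to one good* (EF1) [Lipton et al., 2004; Budish, 2011]. It lets each pair of agents disregard a different good, so the total amount disregarded may be large. *Envy-freeness up to $k$ hidden goods* (HEF-$k$) [Hosseini et al., 2020] controls this total: $k$ goods are concealed from everyone but their owners, and no agent may envy what it sees. With $n$ additive agents, $n-1$ hidden goods always suffice and are sometimes necessary.

Payan et al. [2022] placed the agents on a graph $G$ and imposed the condition only along edges. For connected $G$, they proved that the worst-case number of hidden goods is exactly the vertex cover number $\tau(G)$. This is a large saving on stars. However, paths, binary trees and grids all have $\tau(G)=\Theta(n)$, so on these graphs sparsity saves only a constant factor.

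Their lower bound uses $n^3$ goods with values $1+2^{-j}$, and it counts exponentially small differences as envy. Agents who rate goods on a five-point scale cannot express such differences. Agents who overlook one percent of the value of a good would not act on them. How many goods must be hidden for such agents, and which property of the graph decides?

### 1.1 Our Contributions

We show that the deciding property is whether $G$ has sets of agents, at every scale, in which few members have outside neighbors. Let $\varphi(x)$ be the smallest fraction of such members in a set of at most $x$ agents, and let $\Psi(G)=\max_x x\varphi(x)$. Throughout, valuations are additive and $G$ is connected.

In Section 3, we treat arbitrary graphs. Identical goods can force $\Psi(G)$ hidden goods. If each agent uses at most $d$ positive values, then $O(d\log n)\cdot\Psi(G)$ hidden goods suffice to remove all envy along edges (Section 3.2). Our main result, in Section 3.3, places no restriction on the values: after hiding $O(\varepsilon^{-4}\log^6 n)\cdot\Psi(G)$ goods, no agent envies a neighbor by more than $\varepsilon$ times the value of its best good. Neither bound depends on the number of goods. Unlike the vertex cover bound, both allow an agent to hide several goods, and we show that this is unavoidable.

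In Section 4, we specialize to graphs with small separators. For binary valuations on these graphs, we also show that no agent needs to hide more than one good. The table summarizes the worst-case numbers of hidden goods.

| Graphs | No envy, arbitrary values [Payan et al., 2022] | No envy, fixed $d$ | Fixed tolerance $\varepsilon\in(0,1)$, arbitrary values |
|---|---|---|---|
| A given $G$ | $\tau(G)$ | between $\Psi$ and $O(\Psi\log n)$ | between $\Psi$ and $O(\Psi\log^6 n)$ |
| Trees | $\Theta(n)$ | $\Theta(\log n)$ | $\Omega(\log n)$ and $O(\log^6 n)$ |
| Planar graphs | $\Theta(n)$ | $\Theta(\sqrt n)$ | $\Omega(\sqrt n)$ and $O(\sqrt n\log^5 n)$ |

## 2 Preliminaries and Notation

There is a set $N$ of $n\ge2$ *agents* and a set $M$ of $m$ *goods*. Each agent $i$ has a nonnegative additive valuation $v_i$, and we write $v_i^{\max}=\max_{g\in M}v_i(g)$. An instance is *$d$-valued* if each agent assigns at most $d$ distinct positive values to single goods. The value zero is always allowed, and different agents may use different values. In particular, binary valuations are $1$-valued. A *unit good* is worth $1$ to everyone.

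An *allocation* $X=(X_i)_{i\in N}$ is a partition of all of $M$ into bundles. The agents are the vertices of a connected undirected graph $G=(N,E)$.

### 2.1 Hidden Envy

An allocation $X$ is *$G$-HEF-$k$ with tolerance $\varepsilon$* if there is a set $H\subseteq M$ of at most $k$ *hidden* goods such that
$$v_i(X_j\setminus H)\le v_i(X_i)+\varepsilon\, v_i^{\max}\qquad\text{whenever $i$ and $j$ are adjacent.}$$
The other goods are *visible*. If no tolerance is mentioned then $\varepsilon=0$, which is the definition of Payan et al. [2022]. The allocation is *$G$-uHEF-$k$* if, in addition, each bundle contains at most one hidden good. For $\varepsilon\ge1$, an EF1 allocation needs no hidden goods, so the interesting range is $\varepsilon<1$.

### 2.2 Boundaries

The *boundary* $\partial S$ of $S\subseteq N$ consists of the agents in $S$ that have a neighbor outside $S$. The *isoperimetric profile* of $G$ is
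$$\varphi(x)=\varphi_G(x)=\min\left\{\frac{|\partial S|}{|S|}:1\le|S|\le x\right\}\qquad(x=1,2,\dots),$$
with the convention $\varphi(0)=1$. It is non-increasing and vanishes for $x\ge n$. By connectivity, $\varphi(x)\ge1/x$ for $1\le x<n$. Define
$$\Psi(G)=\max_{1\le x<n}x\varphi(x),\qquad \Phi(G)=\sum_{x=1}^{n-1}\varphi(x),\qquad \Phi_d(G)=\sum_{x=1}^{n-1}\min\{1,(d+1)\varphi(x)\}.$$
Since $\varphi$ is non-increasing and $\varphi(x)\le\Psi(G)/x$,
$$1\le\Psi(G)\le\Phi(G)\le(1+\ln n)\Psi(G).\tag{1}$$

We build allocations in steps. A *step on $S$ with tolerance $\eta$* hands disjoint sets $Y_i$ of unallocated goods to the agents $i\in S$. It hides everything handed to $\partial S$, and possibly more, so that $v_i(Y_j\setminus H)\le v_i(Y_i)+\eta v_i^{\max}$ for all $i,j\in S$.

**Observation 2.1.** *Suppose a sequence of steps allocates all goods, hides $k$ of them, and has tolerances summing to at most $\varepsilon$. Then the resulting allocation is $G$-HEF-$k$ with tolerance $\varepsilon$.*

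Indeed, let $i$ and $j$ be adjacent. If a step gives $j$ a visible good, then $j\in S\setminus\partial S$, and so $i\in S$. Hence every step increases $v_i(X_j\setminus H)-v_i(X_i)$ by at most $\eta v_i^{\max}$.

The main text contains proof sketches. Complete proofs are in the appendices.

## 3 Theoretical Results for Arbitrary Graphs

In this section, we bound the number of hidden goods from below by $\Psi(G)$ and from above in terms of $\Phi(G)$. By (1), these two parameters differ by at most a logarithmic factor.

### 3.1 Identical Goods

We begin with the simplest instances.

**Proposition 3.1.** *For every $G$, there is an instance consisting of unit goods that has no $G$-HEF-$k$ allocation with $k<\Psi(G)$, for any tolerance $\varepsilon<1$.*

*Proof sketch.* Take $r$ unit goods. The sets $\{i:|X_i|\ge\ell\}$, for $\ell\ge1$, have total size $r$. An agent must hide one good for each of these sets whose boundary it lies on. ∎

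### 3.2 Few Distinct Values

A group of $d$-valued agents can be served without envy whenever there are about $d+1$ goods per agent. We obtain this by counting the deletions in the house allocation procedure of Gan et al. [2019].

**Lemma 3.2.** *In a $d$-valued instance, take any $s$ agents and any pool of more than $(d+1)(s-1)$ goods. In polynomial time, we can give these agents one good each from the pool so that none of them prefers another's good to its own.*

Algorithm 1 applies the lemma repeatedly. As the goods run out, it moves to smaller sets of agents.

> **Algorithm 1: Shrinking Sets**
>
> While the number $R$ of unallocated goods is positive:
> 1. Choose a set $S$ attaining $\varphi(\lceil R/(d+1)\rceil)$.
> 2. Give one unallocated good to each agent of $S$, using Lemma 3.2.
> 3. Hide the goods just given to $\partial S$.

**Theorem 3.3.** *On every $d$-valued instance, Algorithm 1 outputs a $G$-HEF-$k$ allocation with $k\le(d+1)\Phi(G)$. Every such instance also has a $G$-HEF-$k$ allocation with $k\le2\Phi_d(G)$.*

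*Proof sketch.* When $R$ goods remain, a $\varphi(\lceil R/(d+1)\rceil)$ fraction of the goods handed out is hidden. Summing over the goods gives the first bound. For the second, we finish with a round robin protocol once that becomes cheaper. ∎

For every $d$, the second bound is the best that the profile can give, up to an absolute constant.

**Theorem 3.4.** *For every $G$ with $n\ge8$, there is a connected $n$-vertex graph $G'$ with $\varphi_{G'}\le16\varphi_G$ and the following property. For every $d\ge1$, some $d$-valued instance has no $G'$-HEF-$k$ allocation with $k<\Phi_d(G)/160$.*

*Proof sketch.* We use cliques of geometrically increasing sizes, each attached to the largest one through a few *guards*. The goods come in matching scales, and a clique cannot share out the goods of its own or smaller scales without envy. Those goods are therefore pushed into smaller cliques, where the guards must hide their full share. ∎

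### 3.3 Arbitrary Additive Valuations

We now drop the restriction on the values and allow a tolerance. Rounding the values to multiples of $1/d$ does not reduce this case to Theorem 3.3. Each application of Lemma 3.2 would then incur an error of up to $1/d$, and an agent may take part in $d$ or more applications. We need a way to serve many rounds without accumulating error.

**Lemma 3.5.** *Let $0<\eta\le1$. Take a set $S$ of $s$ agents and a pool of $R\ge1400\,s\,\eta^{-4}\ln(2n)$ goods. There are disjoint subsets $(Y_i)_{i\in S}$ of the pool, all of the same size and containing at least $R/6$ goods in total, such that*
$$v_i(Y_j)\le v_i(Y_i)+\eta v_i^{\max}\qquad\text{for all }i,j\in S.$$
*They can be found in expected polynomial time.*

*Proof sketch.* In each round we prepare two options. One is a *reserved* matching that gives everyone nearly its best remaining good. The other is a lottery that is envy-free in expectation. Reserved goods have a small bias, which adds up if they are used too often. The lottery has no bias, but it is too noisy for an agent whose best remaining value drops sharply in that round.

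Each agent therefore takes its reserved good in its few noisy rounds. This alone could make other agents envious. To compensate, every agent also takes its reserved good in the $q$ rounds where the lottery costs it most in expectation. The number $q$ is the same for everyone and much larger than the number of noisy rounds. Since each agent chooses these $q$ rounds optimally for itself, it has almost no envy for anyone else's choice. ∎

**Theorem 3.6.** *Let $0<\varepsilon<1$. Every instance with additive valuations has a $G$-HEF-$k$ allocation with tolerance $\varepsilon$, where*
$$k=O(\varepsilon^{-4}\log^5n)\cdot\Phi(G).$$
*In particular, $k=O(\varepsilon^{-4}\log^6n)\cdot\Psi(G)$. The implied constants are absolute.*

*Proof sketch.* We run Algorithm 1 with Lemma 3.5 in place of Lemma 3.2. While goods are plentiful, we serve all of $N$ and hide nothing, and the tolerances form a geometric series. Only $O(\log n)$ further steps are needed, each with tolerance $\Theta(\varepsilon/\log n)$. ∎

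The first stage of this algorithm gives a statement that does not involve a graph.

**Corollary 3.7.** *Let $0<\varepsilon<1$. With additive valuations, we can allocate all but $O(\varepsilon^{-4}n\log n)$ goods so that $v_i(X_j)\le v_i(X_i)+\varepsilon v_i^{\max}$ for all agents $i,j$.*

The dependence on $n$ is optimal up to the logarithm, since with $n-1$ unit goods nothing can be allocated.

Finally, the bounds of this section cannot hold for uHEF on all graphs.

**Example 3.8.** Let $4$ divide $n$. Take a clique on $3n/4$ vertices and attach $n/4$ leaves to one of its vertices, $c$. The sets consisting of $c$ and some leaves show that $\Phi(G)=O(\log n)$. Now consider a $G$-uHEF-$k$ allocation of $n/2$ unit goods. Some agent in the clique receives nothing, so all goods in the clique are hidden. Thus $c$ holds at most one good, and each leaf shows at most one. It follows that $k\ge n/4$.

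## 4 Theoretical Results for Graphs with Small Separators

In this section, we evaluate our bounds on familiar sparse graphs. For $c\ge1$ and $0\le\alpha<1$, say that $G$ has *$(c,\alpha)$-separators* if every set of $y\ge1$ vertices has a partition $(A,B,C)$ with $|A|,|B|\le2y/3$, with $|C|\le cy^\alpha$, and with no edge between $A$ and $B$.

Graphs of treewidth $t$ have $(t+1,0)$-separators [Robertson and Seymour, 1986]. Planar graphs have $(2\sqrt2,1/2)$-separators [Lipton and Tarjan, 1979]. These partitions can be found in polynomial time, given a tree decomposition of width $t$ in the first case.

**Lemma 4.1.** *If $G$ has $(c,\alpha)$-separators, then $\varphi(x)\le\dfrac{2c\,x^{\alpha-1}}{1-(5/6)^{1-\alpha}}$ for all $x\ge1$.*

**Theorem 4.2.** *Let $\beta=t\log(2n/t)$ if $G$ has treewidth $t$, or let $\beta=\sqrt n$ if $G$ is planar.*

*(a) Every $d$-valued instance has a $G$-HEF-$k$ allocation with $k=O(d\beta)$.*

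*(b) For $0<\varepsilon<1$, every additive instance has a $G$-HEF-$k$ allocation with tolerance $\varepsilon$ and $k=O(\varepsilon^{-4}\beta\log^5n)$.*

*These allocations can be computed in polynomial time and expected polynomial time respectively, given a tree decomposition of width $t$ in the treewidth case.*

*Proof sketch.* Lemma 4.1 gives $\Phi(G)=O(\beta)$, and its proof constructs the sets that the algorithms need. ∎

For fixed $d$, part (a) is tight for both families.

**Proposition 4.3.** *The following hold for suitable numbers of unit goods and any tolerance $\varepsilon<1$.*

*(a) For every $t\ge1$ and even $h\ge2$, some graph with $n=t(2^h-1)$ vertices and treewidth at most $2t-1$ requires at least $th/26$ hidden goods. For $t=1$, this graph is the complete binary tree.*

*(b) A square grid with $n$ vertices and even side length requires at least $\sqrt n/2$ hidden goods.*

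*Proof sketch.* For (a), replace each node of a complete binary tree by a clique of size $t$. An allocation of $tz$ goods with $k$ hidden goods expresses $z$ as a signed sum of $O(k/t)$ powers of two. We choose $z$ with alternating binary digits. Part (b) follows from Proposition 3.1. ∎

For binary valuations, separators also let us avoid the obstacle in Example 3.8.

**Proposition 4.4.** *With $G$ and $\beta$ as in Theorem 4.2, every $1$-valued instance has a $G$-uHEF-$k$ allocation with $k=O(\beta)$.*

*Proof sketch.* Lemma 3.2 reduces the problem to a single round. A separator picks first and hides its goods, the smaller side is served without envy, and we recurse on the larger side. ∎

## 5 Previous Work

Hosseini et al. [2020] introduced hidden goods, and Payan et al. [2022] introduced the graph version. To our knowledge, the vertex cover bound was the best guarantee known on graphs, even for binary valuations.

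Envy-freeness on networks without hidden goods has mainly been studied as a decision problem [Beynier et al., 2019; Eiben et al., 2020; Misra and Nayak, 2021; Bredereck et al., 2022]. Structural parameters of the graph appear there in running times. Graphical house allocation gives each agent exactly one good and minimizes envy along edges [Hosseini et al., 2023, 2024; Inamdar et al., 2026]. For identical valuations, Hosseini et al. [2023, 2024] relate that objective to linear arrangements and cuts. The signed-digit argument in Proposition 4.3 is a standard way to bound cuts in complete binary trees, and it also appears in that line of work.

Deleting the favorite goods of a set of agents that violates Hall's condition is the method of Gan et al. [2019]. For binary valuations, see also the envy-free matchings of Aigner-Horev and Segal-Halevi [2022] and the kernelization of Madathil et al. [2024]. The lottery in Lemma 3.5 is the probabilistic serial rule of Bogomolnaia and Moulin [2001]. Aziz et al. [2024] round that rule to obtain envy-freeness in expectation together with EF1. Our reserved matchings, and the equal allowance for using them, bring the realized envy down to a small fraction of one good.

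Chaudhury et al. [2021] obtain envy-freeness up to any good while leaving fewer than $n$ goods unallocated. That guarantee permits envy as large as $v_i^{\max}$, so it is incomparable with Corollary 3.7.

## 6 Discussion and Conclusion

The vertex cover number measures the cost of removing arbitrarily small envy. With few distinct values, or with any fixed tolerance below one good, the cost is governed by the isoperimetric profile instead.

Several questions remain. We have not optimized the powers of $1/\varepsilon$ and $\log n$ in Theorem 3.6, and we do not know whether a polynomial dependence on $1/\varepsilon$ is necessary. Theorem 3.4 shows that no better bound for $d$-valued instances follows from the profile alone, but particular graphs may admit one. For example, does a number of hidden goods depending only on $d$ suffice on every path? Finally, our general allocations need not be EF1 along edges. It would be interesting to extend Proposition 4.4, which does guarantee this, to $d\ge2$.

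## Appendix A: Proofs from Section 3

### Proof of Proposition 3.1

Take $r$ unit goods, where $r\varphi(r)=\Psi(G)$, and let $X$ be $G$-HEF-$k$ with tolerance $\varepsilon<1$. All values are integers, so no agent shows more goods than any of its neighbors holds. Thus agent $i$ hides at least $|X_i|-w_i$ goods, where $w_i$ is the smallest bundle size among its neighbors.

For $\ell\ge1$, let $L_\ell=\{i:|X_i|\ge\ell\}$. Agent $i$ belongs to $\partial L_\ell$ exactly when $w_i<\ell\le|X_i|$. Each $L_\ell$ has at most $r$ members, so
$$k\ge\sum_\ell|\partial L_\ell|\ge\varphi(r)\sum_\ell|L_\ell|=r\varphi(r).\qquad∎$$

### Proof of Lemma 3.2

Join each of the $s$ agents to its most valuable goods in the current pool. If a matching covers the agents, it is the required assignment. Otherwise, Hall's theorem gives a set $W$ of agents joined to at most $|W|-1\le|W|(s-1)/s$ goods. Delete these goods from the pool, and repeat as long as the pool is nonempty.

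Each agent in $W$ loses all goods of its highest remaining value. An agent uses at most $d+1$ values including zero, so it belongs to $W$ at most $d+1$ times. Hence at most $(d+1)(s-1)$ goods are ever deleted. The pool therefore never becomes empty, and the process ends with a matching. Deleted goods simply remain unallocated. ∎

### Proof of Theorem 3.3

In each iteration, $|S|\le\lceil R/(d+1)\rceil$ implies $(d+1)(|S|-1)<R$. So Lemma 3.2 applies, and the iteration is a step with tolerance zero. By Observation 2.1, it remains to count the hidden goods.

Label the goods $m,m-1,\dots,1$ in the order in which they are handed out. Charge $|\partial S|/|S|$ to each good in a step, so that the charges sum to the number of hidden goods. A good with label $r$ is handed out in a step with $R\ge r$, so its charge is at most $\varphi(\lceil r/(d+1)\rceil)$. Summing over $r$ gives at most $(d+1)\Phi(G)$.

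For the second bound, let $x_0$ be the least $x\ge1$ with $(d+1)\varphi(x)\le1$. Stop Algorithm 1 as soon as $R\le(d+1)x_0$, and let $S$ attain $\varphi(x_0)$. Since $\varphi(x_0)<1$, we can order $S$ so that its last agent is not in $\partial S$. Let the agents of $S$ pick their favorite remaining goods cyclically in this order. Hide the first pick of every agent except the last, and hide all picks of $\partial S$.

This is a step with tolerance zero. An agent weakly prefers each of its picks to a later agent's pick in the same round, and to an earlier agent's pick in the next round. Each agent picks at most $1+R/|S|$ times, so the step hides at most $x_0-1+R\varphi(x_0)$ goods.

Charge $\varphi(x_0)$ to each good in this last step. Now every good with label $r$ has charge at most $\varphi(\max\{x_0,\lceil r/(d+1)\rceil\})$. The number of hidden goods is therefore at most
$$x_0-1+(d+1)x_0\varphi(x_0)+(d+1)\sum_{x>x_0}\varphi(x)\le2(x_0-1)+(d+1)\sum_{x\ge x_0}\varphi(x)\le2\Phi_d(G).\qquad∎$$

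### Proof of Theorem 3.4

**The graph.** Choose $J\ge1$ with $2^{J+2}\le n<2^{J+3}$. For $0\le j<J$, let
$$f_j=\varphi_G(\min\{2^{j+4},n-1\}),\qquad b_j=\lceil2^jf_j\rceil.$$
The $f_j$ are non-increasing. Since $1/16\le2^jf_j\le2^j$, we have $1\le b_j\le2^j$ and $b_j\le16\cdot2^jf_j$.

For $j<J$, let $Q_j$ be a clique consisting of $2^j$ *residents* and $b_j$ *guards*. The remaining vertices, of which there are at least $2^J$, form a clique $Q_J$ of residents. Join every guard to all of $Q_J$. This defines the connected graph $G'$.

For $2\le x<n$, let $j=\min\{\lfloor\log_2x\rfloor-1,J-1\}$. Then $|Q_j|\le2^{j+1}\le x\le2^{j+4}$, and $\partial Q_j$ consists of the guards of $Q_j$. Hence $\varphi_{G'}(x)\le16f_j\le16\varphi_G(x)$. For all other $x$, the two profiles agree.

**The instance.** Take sets of goods $M_1\subset\dots\subset M_J=M$ with $|M_j|=d2^{j-1}$. For $j\ge1$, the residents of $Q_j$ share one valuation. It divides $M_j$ into $d$ classes of $2^{j-1}$ goods, gives each good in class $c$ the value $(m+1)^c$, and vanishes outside $M_j$. All other agents value every good at $1$.

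Consider a $G'$-HEF-$k$ allocation. Call $j\in\{1,\dots,J\}$ *large* if $2^{j-1}>k$. If $J$ is not large, then $k>n/16\ge\Phi_d(G)/16$ and we are done. So assume that $J$ is large.

**Where visible goods can lie.** Let $j$ be large. More than $2^{j-1}$ residents of $Q_j$ hide nothing. They do not envy each other, so their bundles have equal value. By uniqueness of expansions in base $m+1$, they hold equally many goods of each class. A class has only $2^{j-1}$ goods, so they hold none. These residents have value zero, and so every good of $M_j$ held in $Q_j$ is hidden. For $j=J$, the same argument shows that everything held by $Q_J$ or by a guard is hidden.

For $l<J$, let $V_l$ be the number of visible goods in $Q_l$. Some resident of $Q_l$ shows at least $V_l/2^l$ goods. Each guard of $Q_l$ must hold at least that many, and all of them are hidden. Therefore $k\ge\sum_{l<J}f_lV_l$.

**Counting.** Give weight $1$ to each hidden good and weight $f_l$ to each visible good in $Q_l$. The total weight is positive and at most $2k$. In particular $k\ge1$, so every large $j$ is at least $2$.

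If $j$ is large, then so is every $l\ge j$, and $M_j\subseteq M_l$. A good of $M_j$ can thus be visible only in a clique $Q_l$ with $l<j$, so its weight is at least $f_{j-1}$. Summing over the disjoint sets $M_j\setminus M_{j-1}$ gives
$$\sum_{j\text{ large}}d2^{j-2}f_{j-1}\le2k.$$

Let $j_0$ be the least large index, so that $2^{j_0-2}\le k$. The terms of $\Phi_d(G)$ with $x<2^{j_0+3}$ contribute at most $32k$. For each large $j$, the terms with $2^{j+3}\le x<2^{j+4}$ contribute at most
$$2^{j+3}\cdot2d\,f_{j-1}=64\cdot d2^{j-2}f_{j-1}.$$
These ranges cover all $x<n$. Hence $\Phi_d(G)\le32k+128k=160k$. ∎

### Proof of Lemma 3.5

We use two standard facts.

- **Birkhoff–von Neumann theorem.** A nonnegative matrix with row sums $1$ and column sums at most $1$ is a convex combination of matchings that cover the rows. Such a combination can be computed in polynomial time.
- **Hoeffding's inequality** [Hoeffding, 1963]. Let $Z_t\in[0,a_t]$ be independent, with $\sum_ta_t^2\le\sigma$. Their sum deviates from its mean by at least $\lambda$ in a given direction with probability at most $\exp(-2\lambda^2/\sigma)$.

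Scale each nonzero valuation so that $v_i^{\max}=1$. An agent with the zero valuation never envies, so it suffices to bound all envy by $\eta$. Set
$$p=\lceil16\eta^{-2}\ln(2n)\rceil,\qquad q=\lceil8p/\eta\rceil,\qquad\gamma=\frac{\eta}{4(p+q)}.$$
Then $p\le17\eta^{-2}\ln(2n)$ and $p+q\le10p/\eta$, so $1/\gamma\le680\eta^{-4}\ln(2n)$. The hypothesis on $R$ gives
$$R\ge2s(1/\gamma+3).\tag{2}$$

**Preparing the rounds.** Let $P$ be the current pool. The *top value* of agent $i$ is $\max_{g\in P}v_i(g)$. A good in $P$ is *near-top* for $i$ if its value is at least this top value minus $\gamma$. While $|P|>3s$, do the following.

*Case 1: the agents of $S$ cannot be matched to distinct near-top goods.* By Hall's theorem, some $W\subseteq S$ has fewer than $|W|$ near-top goods in total. Remove these goods from $P$.

*Case 2: they can.* Start a new round $t$, and let $u_{i,t}$ be the current top value of $i$.

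1. Choose distinct near-top goods $(r_{i,t})_{i\in S}$, called *reserved*, and remove them from $P$.
2. Treat the goods in $P$ as divisible. For one unit of time, let each agent eat at unit speed from its best unexhausted good, breaking ties in a fixed order. Record the amounts eaten.
3. Remove from $P$ every good of which a positive amount was eaten.

Let $a_{i,t}$ be the amount by which the top value of $i$ falls during round $t$.

In a round, at most $s$ goods are exhausted. At most $s$ more are partly eaten, because an agent leaves a good only when it is exhausted. So a round removes at most $3s$ goods, and $P$ stays nonempty in both cases. Top values lie in $[0,1]$ and never increase, which gives
$$\sum_ta_{i,t}\le1.\tag{3}$$

In Case 1, the top value of each agent in $W$ falls by more than $\gamma$. Hence this case removes at most $s/\gamma$ goods altogether. If $T$ is the number of rounds, then $3sT\ge R-s/\gamma-3s$. By (2), $sT\ge R/6$.

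**The lotteries.** Everything so far is deterministic. Independently for each round $t$, use the Birkhoff–von Neumann theorem to draw distinct goods $(g_{i,t})_{i\in S}$, where $\Pr[g_{i,t}=g]$ is the amount of $g$ that $i$ ate in that round. For $i,j\in S$, define
$$Z_{ij,t}=\min\{u_{i,t}-v_i(g_{j,t}),\ a_{i,t}\}\in[0,a_{i,t}],\qquad\ell_{i,t}=\mathbb E[Z_{ii,t}].$$

Every good left in $P$ after round $t$ was available throughout the eating. So everything that $i$ ate is worth at least $u_{i,t}-a_{i,t}$ to it. Consequently,
$$v_i(g_{i,t})=u_{i,t}-Z_{ii,t},\qquad v_i(g_{j,t})\le u_{i,t}-Z_{ij,t}.\tag{4}$$
At every instant, $i$ eats a good that it values at least as much as the good that $j$ is eating. The quantity $Z_{ij,t}$ is a non-increasing function of $v_i(g_{j,t})$, so integrating over time gives
$$\mathbb E[Z_{ij,t}]\ge\ell_{i,t}.\tag{5}$$

**The bundles.** Let $A_i=\{t:a_{i,t}>1/p\}$. By (3), $|A_i|\le p$. Let $B_i$ consist of $q$ rounds with the largest values of $\ell_{i,t}$, or of all rounds if $T\le q$. Neither set depends on the random draws.

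In each round $t\in A_i\cup B_i$, agent $i$ receives $r_{i,t}$. In every other round, it receives $g_{i,t}$. This defines disjoint bundles $Y_i$ of size $T$.

**Bounding the envy.** For $i\ne j$, put
$$D_{ii}=\sum_{t\notin A_i\cup B_i}Z_{ii,t},\qquad D_{ij}=\sum_{t\notin A_i\cup A_j\cup B_j}Z_{ij,t}.$$
Every good of round $t$ is worth at most $u_{i,t}$ to $i$, and $v_i(r_{i,t})\ge u_{i,t}-\gamma$. Together with (4), this gives
$$v_i(Y_i)\ge\sum_tu_{i,t}-(p+q)\gamma-D_{ii},\qquad v_i(Y_j)\le\sum_tu_{i,t}-D_{ij}.$$
Therefore
$$v_i(Y_j)-v_i(Y_i)\le\eta/4+D_{ii}-D_{ij}.\tag{6}$$

Let $\Lambda_i=\sum_{t\notin B_i}\ell_{i,t}$, so that $\mathbb E[D_{ii}]\le\Lambda_i$. The sum $D_{ij}$ omits at most $q+2p$ rounds. By (5), its mean is at least what remains of $\sum_t\ell_{i,t}$ after the $q+2p$ largest terms are deleted. By (3), $\sum_t\ell_{i,t}\le1$, so each term outside $B_i$ is at most $1/q$. Hence
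$$\mathbb E[D_{ij}]\ge\Lambda_i-2p/q\ge\mathbb E[D_{ii}]-\eta/4.\tag{7}$$

Both sums omit $A_i$, and $\sum_{t\notin A_i}a_{i,t}^2\le1/p$ by (3). By Hoeffding's inequality, each of the events
$$D_{ii}\ge\mathbb E[D_{ii}]+\eta/4,\qquad D_{ij}\le\mathbb E[D_{ij}]-\eta/4$$
has probability at most $\exp(-p\eta^2/8)\le1/(4n^2)$. There are $s^2\le n^2$ such events, so with probability at least $3/4$ none occurs. In that case, (6) and (7) give $v_i(Y_j)-v_i(Y_i)\le\eta$ for all $i,j\in S$.

The preparation takes polynomial time. We can check the outcome of the draws and repeat them until they succeed. ∎

### Proof of Theorem 3.6

Let $\eta=\varepsilon/(24+6\ln n)$ and $K=\lceil1400\eta^{-4}\ln(2n)\rceil$. Note that $K=O(\varepsilon^{-4}\log^5n)$. While $R>0$ goods are unallocated, perform one of the following steps.

1. If $R\ge Kn$, apply Lemma 3.5 to $S=N$ with tolerance $\eta(Kn/R)^{1/4}$. Hide nothing.
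2. If $K\le R<Kn$, choose $S$ attaining $\varphi(\lfloor R/K\rfloor)$ and apply Lemma 3.5 with tolerance $\eta$. Hide the goods given to $\partial S$.
3. If $R<K$, give all remaining goods to one agent and hide them.

In the first two cases, the hypothesis of the lemma holds by the choice of $K$, and the step leaves at most $5R/6$ goods.

Reading the steps of the first kind backwards, their tolerances sum to at most
$$\eta\sum_{l\ge0}(5/6)^{l/4}<23\eta.$$
There are at most $1+\ln n/\ln(6/5)\le1+6\ln n$ steps of the second kind. A step of the third kind has tolerance zero. So all tolerances sum to at most $\varepsilon$, and Observation 2.1 applies.

The bundles in Lemma 3.5 have equal size. Hence every step, of any kind, hides exactly a $\varphi(\lfloor R/K\rfloor)$ fraction of the goods that it hands out. Labeling and charging the goods as in the proof of Theorem 3.3, the number of hidden goods is at most
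$$\sum_{r\ge1}\varphi(\lfloor r/K\rfloor)\le K(1+\Phi(G))\le2K\Phi(G).$$
The bound in terms of $\Psi(G)$ follows from (1). ∎

### Proof of Corollary 3.7

In the preceding proof, take $\eta=\varepsilon/23$, define $K$ from $\eta$ as before, and perform only the steps of the first kind. These hide nothing and control the envy between all pairs of agents. They leave fewer than $Kn=O(\varepsilon^{-4}n\log n)$ goods. ∎

## Appendix B: Proofs from Section 4

### Proof of Lemma 4.1

If $cx^{\alpha-1}\ge1/6$, the claimed bound is at least $1$, and a single vertex meets it. Otherwise, start with $S=N$, whose boundary is empty.

While $y=|S|>x$, take a separator partition $(A,B,C)$ of $S$, and let $S_1=A\cup C$ and $S_2=B\cup C$. Since $|C|\le cy^\alpha\le y/6$, both sets have size between $y/3$ and $5y/6$. Moreover,
$$\partial S_1\subseteq(\partial S\cap A)\cup C,\qquad\partial S_2\subseteq(\partial S\cap B)\cup C.$$
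Thus $|\partial S_1|+|\partial S_2|\le|\partial S|+2|C|$, while $|S_1|+|S_2|\ge y$. So one of the two sets has boundary ratio at most $|\partial S|/y+2cy^{\alpha-1}$. Replace $S$ by that set.

Read backwards, the sizes at which we split are at least $x,(6/5)x,(6/5)^2x,\dots$. The final set has at most $x$ vertices, and its boundary ratio is at most $2cx^{\alpha-1}\sum_{l\ge0}(5/6)^{l(1-\alpha)}$. ∎

### Proof of Theorem 4.2

Lemma 4.1 gives $\varphi(x)\le\min\{1,12(t+1)/x\}$ for treewidth $t$, and $\varphi(x)=O(x^{-1/2})$ for planar graphs. In both cases, these bounds sum to $O(\beta)$ over $1\le x<n$. Parts (a) and (b) now follow from Theorems 3.3 and 3.6.

The charging arguments for Algorithm 1 and Theorem 3.6 need only a non-increasing upper bound on the boundary ratios of the chosen sets. We may therefore use the sets constructed in Lemma 4.1, taking $S=N$ when $x\ge n$. These sets are computable in polynomial time. ∎

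### Proof of Proposition 4.3

**(a)** Take the complete binary tree with $2^h-1$ nodes. Replace each node by a clique of $t$ agents, and join the cliques of adjacent nodes completely. The resulting graph has treewidth at most $2t-1$. Let $z=1+4+\dots+4^{h/2-1}$, and take $tz$ unit goods. As in Proposition 3.1, a tolerance below $1$ has no effect.

Suppose $k$ goods are hidden, and let $y_u$ be the smallest bundle size in the clique of node $u$. Each agent $i$ in that clique hides at least $|X_i|-y_u$ goods. So $e=z-\sum_uy_u$ is an integer with $0\le e\le k/t$.

If $u$ and $u'$ are adjacent and $y_u>y_{u'}$, then each of the $t$ agents at $u$ hides at least $y_u-y_{u'}$ goods. Nodes have degree at most $3$, so
$$\sum_{\text{tree edges }uu'}|y_u-y_{u'}|\le3k/t.$$
Since $z<2^h-1$, some $y_u$ is zero. Hence $y_{\rm root}\le3k/t$ as well.

Let the subtree rooted at $u$ have $2^{h(u)}-1$ nodes. Then
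$$z=e+y_{\rm root}(2^h-1)+\sum_{u\ne\rm root}\bigl(y_u-y_{{\rm parent}(u)}\bigr)\bigl(2^{h(u)}-1\bigr).$$
This writes $z$ as a sum of at most $13k/t$ terms of the form $\pm2^a$ with $a\ge0$.

Add the positive terms first, so that all partial sums are nonnegative. Adding or subtracting a power of two increases the number of maximal runs of ones in a binary expansion by at most one. The expansion of $z$ has $h/2$ such runs. Therefore $13k/t\ge h/2$.

**(b)** Let the side length be $w$, and let $1\le|S|\le w^2/4$. We claim that $|\partial S|\ge\sqrt{|S|}$. Every row or column that meets $S$ without being contained in it contains a vertex of $\partial S$.

If $S$ contains no full row or column, the claim follows because $S$ meets at least $\sqrt{|S|}$ rows or at least $\sqrt{|S|}$ columns. If $S$ contains a full row, then it meets every column and contains at most $w/4$ of them. So $|\partial S|\ge3w/4\ge\sqrt{|S|}$. The case of a full column is symmetric.

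Thus $\varphi(w^2/4)\ge2/w$, which gives $\Psi(G)\ge w/2$. Proposition 3.1 completes the proof. ∎

### Proof of Proposition 4.4

Add goods worth zero to everyone until $m$ is a positive multiple of $n$. Removing them at the end affects no comparison. While at least $2n$ goods remain, apply Lemma 3.2 to all of $N$. This creates no envy and leaves exactly $n$ goods.

We now give one more good to each agent. Let $S$ be the set of agents still waiting, initially $N$. The pool will always contain exactly $|S|$ goods. While $S$ is nonempty, take a separator partition $(A,B,C)$ of $S$ with $|A|\le|B|$, and proceed as follows.

1. The agents of $C$ pick their favorite remaining goods in any order, and these goods are hidden.
2. The pool now has $|A|+|B|\ge2|A|$ goods. If $A$ is nonempty, serve it using Lemma 3.2.
3. Continue with $S=B$.

Consider a visible good handed out in this process. Its owner lies in the set $A$ of some iteration. Each neighbor of the owner lies either in the same set $A$, or in the separator of that iteration or an earlier one. In the first case, the neighbor weakly prefers its own new good by Lemma 3.2. In the second, the neighbor picked its favorite while the visible good was still available. So no envy arises along an edge, and each agent hides at most one good.

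The size of $S$ shrinks by a factor of at least $3/2$ in each iteration. For planar graphs, the separator sizes therefore sum to $O(\sqrt n)$. For treewidth $t$, there are $O(\log(2n/t))$ iterations with $|S|>t$, each hiding at most $t+1$ goods. The remaining iterations hide at most $t$ goods in total. ∎
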